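# The conservatism of polynomial Lyapunov functions for linear switched impulsive systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exponential bounds for switched impulsive systems are usually derived from one Lyapunov-type function per mode, through a growth rate for each flow and a gain for each jump. We ask how much is lost when these functions must be polynomials of a given even degree $m$. For linear systems of dimension $n\ge2$, we show that every bound of this form that holds for all event times can be certified with the same flow rates, after multiplying the jump gains by $O(n^{1/2+1/m}(\ln n)^{1/m})$. This factor does not depend on the number of modes, the admissible transitions or the norms of the matrices. For fixed $m$ the exponent is optimal, as shown by systems with many modes and stiff flows. Consequently, under an average dwell time $T$ between events, the worst-case loss in the certified strong decay rate is $(\frac12+\frac1m+o(1))\frac{\ln n}{1+T}$ as $n\to\infty$. Even if the polynomial may change at every event, the worst-case factor is at least of order $\sqrt{n/(m\ln n)}$.

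## 1. Introduction

The state of a switched impulsive system follows one of several flows and jumps at isolated instants, with or without a change of mode. Its stability is called *strong* when the bound on the state decays with the number of jumps as well as with time. Vallarella, Mancilla-Aguilar and Haimovich (2023), henceforth VMH, obtain strong exponential bounds from mode-dependent functions comparable to $|x|^m$. They construct quadratic functions for linear systems, improve the bounds by multiplying jump gains along sequences of $L$ switchings, and leave the search for better functions open.

Their method thus contains two integers, $m$ and $L$, and in computations the functions are usually polynomials. This raises a question: *how much of the decay rate can be lost by using polynomials of degree $m$, and can longer mode sequences recover it?*

For discrete-time switched systems, John's theorem implies that quadratic functions lose a factor of at most $\sqrt n$ per step (Ando and Shih, 1998; Blondel et al., 2005). Building on Barvinok (2002), Parrilo and Jadbabaie (2008) proved that degree $m=2d$ loses at most $D^{1/m}$, where $D=\binom{n+d-1}{d}$. For fixed $m$ this is still of order $\sqrt n$. Quadratic functions built from sequences of length $L$ reduce the factor to $n^{1/(2L)}$, also under mode constraints (Philippe et al., 2016).

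These arguments do not cover flows, because a function close to a nonincreasing norm may increase very quickly along a stiff flow. The converse theorems of Della Rossa and Tanwani (2024) for average dwell time use general norms. For a single flow, an example of Feron (1994) shows that quadratic functions can overestimate the peak of an impulse response by a factor approaching $2n-1$. Abate et al. (2020) observed numerically that higher degrees reduce this gap. The preprint arXiv:2612.44172 gives sharp bounds, linear in the dimension, on the conservatism of quadratic estimates of the overshoot of a single matrix. However, a bound linear in the dimension, applied to the $D$ monomials of degree $d$, gives a factor of order $D^{2/m}$. This is of order $n$ for every fixed $m$.

In this paper, we show that the correct exponent of $n$ is
$$\frac12+\frac1m .$$
For instance, quartic functions lose $n^{3/4+o(1)}$ per event in the worst case. To the best of our knowledge, neither the upper nor the lower bound was known for $m\ge4$. The upper bound rests on the fact that the $D$ monomials decay on only $n$ time scales, although they may oscillate at many more frequencies. The lower bound holds for every $L$ in the method of VMH. We also show that, unlike in discrete time, functions that depend on the mode sequence cannot bring the exponent below $1/2$.

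Section 2 fixes the setting, and Section 3 contains the bounds and their consequences for the decay rate. Section 4 gives a planar example and Section 5 concludes. Two lemmas are proved in the appendices.

## 2. Preliminaries

### 2.1. Notation

We write $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ for the Euclidean, sum and maximum norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. A *form* is a homogeneous polynomial. Throughout, $n\ge2$.

For $d\in\mathbb N$ let $D=\binom{n+d-1}{d}$, so that $\max\{n,d+1\}\le D\le n^d$. The vector $x^{[d]}\in\mathbb R^D$ lists the monomials of degree $d$ in $x\in\mathbb R^n$, scaled so that $(y^{[d]})^\top x^{[d]}=(y^\top x)^d$. These vectors span $\mathbb R^D$. The matrices $J^{[d]}$ and $A_{[d]}$ are defined by
$$(Jx)^{[d]}=J^{[d]}x^{[d]},\qquad (e^{tA})^{[d]}=e^{tA_{[d]}}.$$
The eigenvalues of $A_{[d]}$ are the sums of $d$ eigenvalues of $A$, with repetitions allowed.

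### 2.2. Switched impulsive systems

Let $\mathcal I$ be a finite set of modes. The set $\mathcal J\subset\mathcal I\times\mathcal I$ consists of the admissible switchings and all pairs $(i,i)$. We consider
$$\dot x(t)=A_{\nu(t)}x(t)\quad(t\notin\sigma),\qquad x(t)=J_{\nu(t^-),\nu(t)}\,x(t^-)\quad(t\in\sigma),\tag{1}$$
with $x(t)\in\mathbb R^n$. The signal $\nu$ is right-continuous and piecewise constant. The locally finite set $\sigma\subset(0,\infty)$ of *events* consists of the switching times of $\nu$ and a set $\mu$ of nonswitching impulse times. We call $(\nu,\mu)$ *admissible* if $(\nu(t^-),\nu(t))\in\mathcal J$ at every event. The number of events in $(t_0,t]$ is $N(t,t_0)$.

### 2.3. Stability definitions

System (1) is *strongly globally uniformly exponentially stable* (S-GUES) on a set $\Lambda$ of admissible signals if there are $K,\lambda>0$ such that
$$|x(t)|\le Ke^{-\lambda(t-t_0+N(t,t_0))}|x(t_0)|$$
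for all $(\nu,\mu)\in\Lambda$, all solutions and all $t\ge t_0\ge0$.

Fix $N_0\ge1$. For $T\ge0$, let $\Lambda_T$ be the set of admissible signals satisfying the average dwell-time condition
$$T\,N(t,t_0)\le TN_0+(t-t_0)\qquad\forall t\ge t_0\ge0.\tag{2}$$
Thus $\Lambda_0$ contains all admissible signals.

### 2.4. Bounds on state trajectories

Given *flow rates* $a_i\in\mathbb R$ and *jump gains* $\rho_{ij}>0$, define
$$\Theta(t,t_0)=\int_{t_0}^t a_{\nu(s)}\,ds+\sum_{\tau\in\sigma\cap(t_0,t]}\ln\rho_{\nu(\tau^-),\nu(\tau)} .$$

**Definition 2.1.** The pair $(a,\rho)$ is *valid* if there is $K_0$ such that $|x(t)|\le K_0e^{\Theta(t,t_0)}|x(t_0)|$ for all admissible signals, all solutions and all $t\ge t_0\ge0$. It *gives the decay rate* $\lambda\in\mathbb R$ on $\Lambda$ if there is $C_0$ such that
$$\Theta(t,t_0)\le C_0-\lambda\,(t-t_0+N(t,t_0))\qquad\forall t\ge t_0\ge0,\ \forall(\nu,\mu)\in\Lambda.\tag{3}$$

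A valid pair that gives a positive decay rate proves S-GUES. Validity is established in VMH by means of the following functions.

**Definition 2.2.** A *certificate of degree* $m\in\mathbb N$ for $(a,\rho)$ is a family of $C^1$ functions $V_i$ such that, for some $\underline K,\bar K>0$, all $x$ and all $(i,j)\in\mathcal J$,
$$\underline K|x|^m\le V_i(x)\le\bar K|x|^m,\qquad \nabla V_i(x)A_ix\le ma_iV_i(x),\qquad V_j(J_{ij}x)\le\rho_{ij}^mV_i(x).$$
It is *polynomial* if every $V_i$ is a polynomial.

This is Assumption 2.4 of VMH, with $\bar\lambda(i)=ma_i$ and $\bar r(i,j)=\rho_{ij}^m$. Their stability theorems are proved by verifying (3). Their combined weight $R(L)$ is the largest product of the numbers $\rho_{ij}^m$ along $L$ consecutive admissible switchings.

In a polynomial certificate, the first condition forces $m$ to be even and each $V_i$ to be a form of degree $m$. From now on $m=2d$.

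The next construction is standard and goes back to Rota and Strang (1960).

**Lemma 2.3.** *If $(a,\rho)$ is valid, there are norms $\|\cdot\|_i$ such that, for $t\ge0$ and $(i,j)\in\mathcal J$,*
$$|x|\le\|x\|_i\le K_0|x|,\qquad\|e^{tA_i}x\|_i\le e^{a_it}\|x\|_i,\qquad\|J_{ij}x\|_j\le\rho_{ij}\|x\|_i .$$

*Proof.* Put $\tilde A_i=A_i-a_iI$ and $\tilde J_{ij}=J_{ij}/\rho_{ij}$. Let $\|x\|_i$ be the supremum of
$$\big|e^{t_l\tilde A_{i_l}}\tilde J_{i_{l-1}i_l}\cdots\tilde J_{i_0i_1}e^{t_0\tilde A_{i_0}}x\big|$$
over $l\ge0$, paths $i=i_0,\dots,i_l$ in $\mathcal J$, and durations $t_0,\dots,t_l\ge0$. Validity bounds these numbers by $K_0|x|$ for positive durations, and continuity extends the bound to zero durations. The other inequalities follow from the definition. ∎

## 3. Main results

We first bound the loss per event from above and from below. We then translate the bounds into decay rates, and finally consider functions that change at every event.

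### 3.1. An upper bound on the loss per event

In the next two statements $D\ge2$ may be any integer, and $1\le q\le D$. A Hurwitz matrix of size at most $D$ *has at most $q$ time scales* if there are $\eta_1,\dots,\eta_q>0$ such that each of its eigenvalues $\zeta$ satisfies
$$-\operatorname{Re}\zeta\in\bigcup_{j=1}^q[\eta_j,D\eta_j].$$
The imaginary parts are unrestricted.

**Lemma 3.1.** *Let $A$ be such a matrix, and let $B,E$ satisfy*
$$A+A^\top=EE^\top-BB^\top,\qquad H:=\int_0^\infty e^{tA}EE^\top e^{tA^\top}dt\preceq\tfrac13I.$$
*Then there is a matrix function $f$ such that*
$$E=\int_0^\infty e^{tA}Bf(t)\,dt,\qquad\int_0^\infty\|f(t)\|_F\,dt\le50\sqrt{qD\ln D}.\tag{4}$$

The proof is in Appendix A. The lemma yields a version of John's theorem for invariant ellipsoids.

**Proposition 3.2.** *Let $A\in\mathbb R^{D\times D}$ be Hurwitz with at most $q$ time scales. Let $\|\cdot\|$ be a norm with $\|e^{tA}x\|\le\|x\|$ for all $t\ge0$ and all $x$. Then there is a symmetric $P$ such that*
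$$A^\top P+PA\preceq0,\qquad\|x\|^2\le x^\top Px\le10^4\,qD\ln D\;\|x\|^2 .$$

*Proof.* We begin with the contact-point argument of John (1948). A parallel duality step, for the Euclidean norm, appears in arXiv:2612.44172.

Let $\gamma$ be the least positive number for which some $P$ satisfies $A^\top P+PA\preceq0$ and $\|x\|^2\le x^\top Px\le\gamma^2\|x\|^2$. It exists by Lyapunov's theorem and compactness. Choose coordinates in which an optimal $P$ equals $I$. By minimality, the compact sets
$$\mathcal X=\{x:|x|=1,\ \|x\|=1/\gamma\},\qquad\mathcal Y=\{y:|y|=1,\ \|y\|=1\}$$
are nonempty.

For $y\in\mathcal Y$, take $y_*$ with $y_*^\top y=1$ and $|y_*^\top x|\le\|x\|$ for all $x$. Since $\|x\|\le|x|$, we have $|y_*|\le1$, and hence $y_*=y$. Therefore
$$|y^\top e^{tA}x|\le1/\gamma\qquad\forall x\in\mathcal X,\ y\in\mathcal Y,\ t\ge0.\tag{5}$$

We claim that
$$AZ+ZA^\top=Y-X\tag{6}$$
for some $Z\succeq0$, $X\in\operatorname{conv}\{xx^\top:x\in\mathcal X\}$ and $Y\in\operatorname{conv}\{yy^\top:y\in\mathcal Y\}$. The left-hand sides form a closed convex cone, because the Lyapunov operator is invertible. The right-hand sides form a compact convex set. If these sets were disjoint, separation would give a symmetric $S$ and numbers $s_1,s_2$ with
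$$A^\top S+SA\preceq0,\qquad\max_{\mathcal X}x^\top Sx<s_1<s_2<\min_{\mathcal Y}y^\top Sy .$$
For small $\delta>0$ and all unit vectors $x$, we would then have
$$(1+\delta s_2)\|x\|^2\le x^\top(I+\delta S)x\le(1+\delta s_1)\gamma^2\|x\|^2 .$$
Indeed, each inequality holds near its contact set by the choice of $s_1,s_2$, and has a uniform margin elsewhere at $\delta=0$. This contradicts the minimality of $\gamma$ and proves (6).

Write $X=\sum_k\alpha_kx_kx_k^\top$ and $Y=\sum_l\beta_ly_ly_l^\top$ as convex combinations. Let $B$ have columns $\sqrt{\alpha_k}\,x_k$, and let $E$ have columns $\frac12\sqrt{\beta_l}\,y_l$. By (5),
$$\|E\|_F^2=\frac14,\qquad\|E^\top e^{tA}B\|_F\le\frac1{2\gamma}.\tag{7}$$

Let $G$ and $H$ be the controllability Gramians of $(A,B)$ and $(A,E)$. Equation (6) says that $G-4H=Z\succeq0$. Thus $W=G-H$ satisfies
$$AW+WA^\top=EE^\top-BB^\top,\qquad3H\preceq W,\qquad\tfrac34G\preceq W\preceq G .$$
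The range of $W$ is therefore the controllable subspace of $(A,B)$. It is $A$-invariant and contains the columns of $B$ and $E$.

Factor $W=UU^\top$ with $U$ of full column rank. Define $A_0,B_0,E_0$ by $AU=UA_0$, $B=UB_0$ and $E=UE_0$. These matrices satisfy the hypotheses of Lemma 3.1. Multiplying the resulting identity by $U$ gives (4) for $A,B,E$. With (7), we obtain
$$\frac14=\int_0^\infty\operatorname{tr}\big(E^\top e^{tA}Bf(t)\big)\,dt\le\frac{25}{\gamma}\sqrt{qD\ln D}.$$
Hence $\gamma\le100\sqrt{qD\ln D}$. ∎

We now return to $D=\binom{n+d-1}{d}$ and set
$$\bar\kappa=\big(10^4\,nD\ln D\big)^{1/m}.\tag{8}$$
The constant has not been optimized. Since $D\le n^d$, we have $\bar\kappa=O(n^{1/2+1/m}(\ln n)^{1/m})$. For fixed $n$, $\bar\kappa\to1$ as $m\to\infty$.

**Theorem 3.3.** *If $(a,\rho)$ is valid for (1), then $(a,\bar\kappa\rho)$ has a polynomial certificate of degree $m$, with $\underline K=1$ and $\bar K=(\bar\kappa K_0)^m$. One can take $V_i(x)=(x^{[d]})^\top P_ix^{[d]}$, where the $P_i\succ0$ satisfy the linear matrix inequalities*
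$$(A_i)_{[d]}^\top P_i+P_i(A_i)_{[d]}\preceq ma_iP_i,\qquad(J_{ij}^{[d]})^\top P_jJ_{ij}^{[d]}\preceq(\bar\kappa\rho_{ij})^mP_i .\tag{9}$$

*Proof.* Take the norms of Lemma 2.3. Let $\|\cdot\|_i'$ be the norm on $\mathbb R^D$ with unit ball $\operatorname{conv}\{\pm x^{[d]}:\|x\|_i\le1\}$. Then $\|x^{[d]}\|_i'=\|x\|_i^d$. The lower bound in this identity follows by pairing with $y^{[d]}$, where $y$ is a norming functional for $x$. Checking on the generators of the unit ball gives
$$\|e^{t(A_i)_{[d]}}\xi\|_i'\le e^{da_it}\|\xi\|_i',\qquad\|J_{ij}^{[d]}\xi\|_j'\le\rho_{ij}^d\|\xi\|_i' .\tag{10}$$

For $\delta>0$, the matrix $A_i-(a_i+\delta)I$ is Hurwitz. Let $-\eta_1,\dots,-\eta_n$ be the real parts of its eigenvalues. A sum of $d$ of the numbers $\eta_j$ lies between its largest term and $d$ times that term. Since $d\le D$, the matrix $(A_i)_{[d]}-d(a_i+\delta)I$ has at most $n$ time scales.

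Apply Proposition 3.2 to this matrix, and let $\delta\to0$ along a sequence for which the resulting matrices converge. The limit $P_i$ satisfies the first inequality in (9), together with
$$(\|\xi\|_i')^2\le\xi^\top P_i\xi\le\bar\kappa^m(\|\xi\|_i')^2 .$$
These bounds and (10) give the second inequality in (9) and the stated $\underline K,\bar K$. ∎

**Remark 3.4.** The factor $n$ in (8) is caused by stiffness. Suppose that, for each $i$, the nonzero numbers $a_i-\operatorname{Re}\zeta$, with $\zeta$ an eigenvalue of $A_i$, lie in an interval $[\eta,D^s\eta]$, where $s\in\mathbb N$. For $\delta\le\eta$, the sums in the proof lie in $\{d\delta\}\cup[\eta,D^{s+2}\eta]$. Hence $n$ can be replaced by $\min\{n,s+3\}$. For fixed $s$, this recovers the discrete-time factor $D^{1/m}$ up to a logarithm.

### 3.2. A lower bound for every mode sequence length

Let $k=\lfloor n/2\rfloor$, and let $\Pi_j$ set all coordinates after the $j$-th to zero. Define the norms
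$$\phi(x)=\max\Big\{|x|_\infty,\ \sum_{l=1}^k|x_{2l-1}+x_{2l}|\Big\},\qquad\|x\|=\max_{1\le j\le n}\phi(\Pi_jx).$$
Then $\|\Pi_jx\|\le\|x\|\le|x|_1$. For $\varepsilon\in\{-1,1\}^k$ put
$$c_\varepsilon=(\varepsilon_1,\varepsilon_1,\dots,\varepsilon_k,\varepsilon_k)^\top,\qquad z_\varepsilon=\frac{c_\varepsilon}{2k},$$
with a final zero coordinate if $n$ is odd. Note that $c_\varepsilon^\top z_\varepsilon=1$ and $|c_\varepsilon^\top x|\le\|x\|$.

**Lemma 3.5.** *There is $C_m>0$, depending only on $m$, with the following property. If a form $V$ of degree $m$ satisfies $0\le V(\Pi_jx)\le V(x)\le\|x\|^m$ for all $j$ and $x$, then*
$$\min_\varepsilon V(z_\varepsilon)\le C_m\,n^{-1-m/2}.$$

The proof is in Appendix B. Set
$$\underline\kappa=(3C_m)^{-1/m}\,n^{1/2+1/m}.$$

**Theorem 3.6.** *For every $n\ge2$, even $m$ and $a^*>0$, there is a system (1) with the following properties.*

*a) All modes share one singular diagonal flow matrix, and the pair $a_i\equiv0$, $\rho_{ij}\equiv1$ is valid.*

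*b) For every polynomial certificate of degree $m$ with flow rates at most $a^*$, there are $i\ne j$ with $(i,j),(j,i)\in\mathcal J$ and $\rho_{ij}\rho_{ji}\ge\underline\kappa^2$. In particular, $R(L)^{1/(mL)}\ge\underline\kappa$ for every $L\in\mathbb N$.*

*Proof.* As in Feron (1994), we use widely separated eigenvalues. For $\Omega>1$ let
$$A_\Omega=-\operatorname{diag}(0,\Omega,\dots,\Omega^{n-1}).$$
The diagonal entries of $e^{tA_\Omega}$ are positive, nonincreasing, and start at $1$. So $e^{tA_\Omega}$ is a convex combination of the $\Pi_j$ and does not increase $\|\cdot\|$.

Forms of degree $m$ make up a finite-dimensional space. Hence there is a finite set $\mathcal B\subset\{x:\|x\|=1\}$ such that $\max_{\|x\|\le1}|V|\le2\max_{\mathcal B}|V|$ for all of them.

We claim that, for large $\Omega$, every positive definite form $V$ of degree $m$ with $\nabla V(x)A_\Omega x\le ma^*V(x)$ satisfies
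$$V(z_\varepsilon)\le\underline\kappa^{-m}V(b)\quad\text{for some }(b,\varepsilon)\in\mathcal B\times\{-1,1\}^k.\tag{11}$$
Otherwise, take counterexamples $V_\Omega$ with $\Omega\to\infty$, normalized to have maximum $1$ on the unit ball. A subsequence converges to a form $V$ with $0\le V\le\|\cdot\|^m$ and
$$\min_\varepsilon V(z_\varepsilon)\ge\tfrac12\underline\kappa^{-m}=\tfrac32C_mn^{-1-m/2}.$$
For $1\le j<n$ and $t=\Omega^{1/2-j}$, we have $t\to0$ and $e^{tA_\Omega}\to\Pi_j$. Passing to the limit in $V_\Omega(e^{tA_\Omega}x)\le e^{ma^*t}V_\Omega(x)$ gives $V(\Pi_jx)\le V(x)$. This contradicts Lemma 3.5. Fix an $\Omega$ for which the claim holds.

Enumerate $\mathcal B\times\{-1,1\}^k$ as $(b_s,\varepsilon^s)$, $s=1,\dots,\ell$, and choose a prime $p>\ell$. The modes are the points of the plane $\mathbb Z_p^2$, with $A_i=A_\Omega$ and $J_{ii}=0$. Switching between $i\ne j$ is admissible when the line through them has a slope $s\in\{1,\dots,\ell\}$, and then
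$$J_{ij}=J_{ji}=b_s\,c_{\varepsilon^s}^\top .$$
No flow or jump increases $\|\cdot\|$, which proves a).

Given a certificate as in b), assign to each mode $i$ an index $s$ for which $V_i$ satisfies (11). Some $s$ is assigned to at least $p^2/\ell>p$ modes. There are only $p$ lines of slope $s$, so two of these modes, $i$ and $j$, lie on one such line. With $b=b_s$ and $z=z_{\varepsilon^s}$, we get
$$V_j(b)=V_j(J_{ij}z)\le\rho_{ij}^mV_i(z)\le(\rho_{ij}/\underline\kappa)^mV_i(b).$$
The same holds with $i$ and $j$ exchanged, and multiplying gives $\rho_{ij}\rho_{ji}\ge\underline\kappa^2$. For the bound on $R(L)$, alternate between $i$ and $j$, starting with the larger gain. ∎

### 3.3. The loss in the strong decay rate

**Corollary 3.7.** *Let $n\ge2$, let $m$ be even, and let $T\ge0$.*

*a) If a valid pair gives the decay rate $\lambda$ on some $\Lambda\subset\Lambda_T$, then a polynomial certificate of degree $m$ gives the decay rate $\lambda-\frac{\ln\bar\kappa}{1+T}$ on $\Lambda$.*

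*b) For every $\lambda>0$ there is a system (1) for which a valid pair gives the decay rate $\lambda$ on $\Lambda_0$, while every positive decay rate $\lambda'$ given on $\Lambda_T$ by a polynomial certificate of degree $m$ satisfies $\lambda'\le\lambda-\frac{\ln\underline\kappa}{1+T}$.*

*Proof.* a) Theorem 3.3 increases $\Theta$ by $N\ln\bar\kappa$. By (2), $(1+T)N\le TN_0+(t-t_0+N)$. Substitute this in (3).

b) Take the system of Theorem 3.6 with $a^*=\lambda$. Replace $A_i$ by $A_i-\lambda I$ and $J_{ij}$ by $e^{-\lambda}J_{ij}$. The pair $(-\lambda,e^{-\lambda})$ is valid for the new system and gives the decay rate $\lambda$.

Suppose that a polynomial certificate for a pair $(a',\rho')$ gives the rate $\lambda'>0$. By homogeneity, it certifies $(a'+\lambda,e^\lambda\rho')$ for the original system. Signals without events belong to $\Lambda_T$, so $a_i'<0$. Since $A_i$ is singular, $a_i'\ge-\lambda$. Theorem 3.6 therefore provides $i,j$ with $\rho_{ij}'\rho_{ji}'\ge e^{-2\lambda}\underline\kappa^2$.

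Alternate between these modes every $T'>T$ time units. Letting $t\to\infty$ in (3) gives
$$-\lambda T'-\lambda+\ln\underline\kappa\le-\lambda'(1+T').$$
Now let $T'\to T$. ∎

For fixed $m$, both $\ln\bar\kappa$ and $\ln\underline\kappa$ equal $(\frac12+\frac1m)\ln n+O(\ln\ln n)$ as $n\to\infty$. The corollary thus determines the worst-case loss asymptotically, including the leading constant. Part a) permits any further constraints on $\Lambda$, such as the reverse dwell-time and activation-time conditions of VMH.

For $T=0$ we obtain a converse theorem. If (1) is S-GUES on $\Lambda_0$ with rate $\lambda>\ln\bar\kappa$, then $(-\lambda,e^{-\lambda})$ is valid, so a polynomial certificate of degree $m$ proves S-GUES. This can fail for $0<\lambda\le\ln\underline\kappa$.

### 3.4. Functions that depend on the mode sequence

Longer mode sequences can also be used to select the function itself. Along a given signal, this produces one form for each interval between events. The next theorem allows these forms to be chosen arbitrarily.

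**Theorem 3.8.** *There is an absolute constant $c_0>0$ with the following property. For every $n\ge2$, even $m$ and $a^*>0$, there is a single-mode system $(A,J)$ for which $(a,\rho)=(0,1)$ is valid, and such that any forms $V_0,V_1,\dots$ of degree $m$ and gains $\rho_l>0$ with*
$$V_l(x)\ge|x|^m,\qquad\nabla V_l(x)Ax\le ma^*V_l(x),\qquad V_{l+1}(Jx)\le\rho_l^mV_l(x)$$
*satisfy*
$$\liminf_{L\to\infty}(\rho_0\cdots\rho_{L-1})^{1/L}\ge c_0\sqrt{\frac{n}{m\ln n}}.$$

*Proof.* Let $k=\lfloor n/2\rfloor$. There are at most $Q=(2k+1)^m$ vectors $\alpha\in\mathbb Z^k$ with $|\alpha|_1\le m$. Choose $\omega_1,\dots,\omega_k\in\{1,\dots,Q\}$ successively, so that $\alpha^\top\omega\ne0$ for every such $\alpha\ne0$. This is possible because each $\alpha$ excludes at most one value, at its last nonzero coordinate.

By the inequality of Salem and Zygmund (1954), there are an absolute constant $C$ and signs $\varepsilon_j$ such that
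$$\sup_t\Big|\sum_j\varepsilon_j\cos\omega_jt\Big|\le\beta:=C\sqrt{k\ln Q}.$$

Let $x(\theta)=(\cos\theta_1,\sin\theta_1,\dots,\cos\theta_k,\sin\theta_k)^\top$, padded with a zero if $n$ is odd. Let $A$ be the block-diagonal skew-symmetric matrix that rotates the $j$-th plane at speed $\Omega\omega_j$, where $\Omega=3ma^*Q$. Put
$$b=x(0),\qquad z=(\varepsilon_1,0,\dots,\varepsilon_k,0)^\top,\qquad J=bz^\top/\beta,$$
with the same padding for $z$. Since $|z^\top e^{tA}b|\le\beta$ for all $t$, products of flows and jumps are uniformly bounded. Thus $(0,1)$ is valid.

The trigonometric polynomial $g(\theta)=V_l(x(\theta))$ has frequencies $|\alpha|_1\le m$, and $ma^*g-\Omega\sum_j\omega_j\partial_jg\ge0$. The Fourier coefficients of a nonnegative function are bounded in modulus by its mean. Hence $\Omega|\hat g(\alpha)|\le ma^*\hat g(0)$ for $\alpha\ne0$, and so $|g-\hat g(0)|\le\hat g(0)/3$.

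Both $b$ and $z$ are of the form $x(\theta)$, so $V_l(z)\le2V_l(b)$. As $Jz=(k/\beta)b$, it follows that
$$(k/\beta)^mV_{l+1}(b)\le2\rho_l^mV_l(b).$$
Multiply these inequalities and use $V_L(b)\ge|b|^m$. The limit inferior is at least $2^{-1/m}k/\beta$, which gives the stated bound. ∎

## 4. Example

We illustrate the effect of the degree on a planar variant of Feron's example. Consider one mode with arbitrary impulse times and
$$A=\begin{bmatrix}-1&0\\0&-49\end{bmatrix},\qquad J=\frac12\begin{bmatrix}1&1\\-2&-2\end{bmatrix}.$$
To give a positive decay rate on $\Lambda_0$, a certificate needs $a<0$ and $\rho<1$.

No quadratic certificate achieves this. If $A^\top P+PA\preceq0$, then $V(x)=x^\top Px$ is not increased by the Cayley transform
$$(7I+A)(7I-A)^{-1}=\tfrac34\operatorname{diag}(1,-1).$$
Hence $V(z)\le V(b)$ for $b=(1,-2)^\top$ and $z=\frac34(1,2)^\top$. Since $Jz=\frac98b$, we get $\rho\ge9/8$.

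For $m=6$, put $w=x_1+x_2$ and
$$V(x)=x_1^6+\tfrac12(w^3-x_1^3)^2 .$$
This form is positive definite, and
$$\nabla V(x)Ax=-6V(x)-144\,w^2(w-x_1)(w^3-x_1^3)\le-6V(x).$$
The Cauchy–Schwarz inequality gives $w^6\le3V(x)$, so $V(Jx)=\frac3{64}w^6\le\frac9{64}V(x)$. Thus $V$ certifies $a=-1$ and $\rho=(3/8)^{1/3}$. The system is S-GUES on $\Lambda_0$ with $\lambda=\frac13\ln\frac83\approx0.327$.

## 5. Conclusions

For linear switched impulsive systems, mode-dependent polynomials of fixed even degree $m$ lose a factor $n^{1/2+1/m+o(1)}$ per event in the worst case. The upper bound is attained through linear matrix inequalities and leaves the flow rates unchanged. The lower bound persists for every sequence length in the method of VMH.

We do not know whether the factor $(\ln n)^{1/m}$ between the two bounds is needed. Theorem 3.6 uses singular jumps and a number of modes that grows with $n$, so systems with few modes or without jumps may behave better. For sequence-dependent functions, our results only place the exponent between $\frac12$ and $\frac12+\frac1m$.

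## Appendix A. Proof of Lemma 3.1

The function below is a state-space form of the central solution of a Nevanlinna–Pick problem (see Ball et al., 1990). Estimates (13) and (14) are of the Hankel-operator type used by Boyd and Doyle (1987) and Glover et al. (1988). The additional point is that $f$ has little mass away from the time scales of $A$.

**Step 1: the function $f$.** Put $M=A-EE^\top$ and $f(t)=B^\top e^{tM^\top}E$. We have
$$M+M^\top=-BB^\top-EE^\top,\qquad A+M^\top=-BB^\top .$$
By the first identity, solutions of both $\dot x=Mx$ and $\dot x=M^\top x$ satisfy
$$\tfrac{d}{dt}|x|^2=-|B^\top x|^2-|E^\top x|^2.\tag{12}$$
By the second, the derivative of $e^{tA}e^{tM^\top}E$ is $-e^{tA}Bf(t)$. Integrating gives the identity in (4).

Applying (12) twice, column by column, gives
$$\int_0^\infty t\|f(t)\|_F^2\,dt=\int_0^\infty\!\!\int_0^\infty\|B^\top e^{sM^\top}e^{tM^\top}E\|_F^2\,ds\,dt\le\int_0^\infty\|E^\top e^{tM}\|_F^2\,dt\le D.\tag{13}$$
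Also, $\|f(2t)\|_F\le\|B^\top e^{tM^\top}\|_F\|E^\top e^{tM}\|_F$. Hence, for $0\le u<v\le\infty$,
$$\int_{2u}^{2v}\|f(t)\|_F\,dt\le2\sqrt D\,\Big(\int_u^v\|E^\top e^{tM}\|_F^2\,dt\Big)^{1/2}.\tag{14}$$

**Step 2: times near the scales of $A$.** Let
$$\mathcal W=\bigcup_{j=1}^q\big[D^{-6}/\eta_j,\ 8D^2/\eta_j\big].$$
Then $\int_{2\mathcal W}dt/t\le q\ln(8D^8)\le11q\ln D$. By (13) and the Cauchy–Schwarz inequality,
$$\int_{2\mathcal W}\|f(t)\|_F\,dt\le\sqrt{11\,qD\ln D}.\tag{15}$$

The set $(0,\infty)\setminus\mathcal W$ has at most $q+1$ components. Fix one, say $(u,v)$. Every eigenvalue $\zeta$ of $A$ is then either *fast*, with $-\operatorname{Re}\zeta\ge8D^2/u$, or *slow*, with $-\operatorname{Re}\zeta\le D^{-5}/v$.

Let $\mathcal F$ be the real spectral subspace of the fast eigenvalues, and let $\Pi$ be the orthogonal projection onto $\mathcal F^\perp$. If $u=0$, then $\mathcal F=\{0\}$. If $v=\infty$, then $\Pi=0$. We will use $G=I+H$, which satisfies
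$$AG+GA^\top=-BB^\top,\qquad I\preceq G\preceq\tfrac43I.\tag{16}$$

**Step 3: the slow component barely changes.** We show that $x(t)=e^{tM}x_0$, with $|x_0|=1$, satisfies
$$\big|\,|\Pi x(t)|^2-|\Pi x_0|^2\big|\le4D^{-2}\qquad(0\le t\le v).\tag{17}$$
We may assume $\Pi\ne0$. Since $\mathcal F$ is invariant, $\Pi A=\Pi A\Pi$. The compression $A_s$ of $A$ to $\mathcal F^\perp$ has the slow eigenvalues, so $v\,|\operatorname{tr}A_s|\le D^{-4}$.

Compress (16) to $\mathcal F^\perp$, multiply by the inverse of the compression of $G$, and take traces. This gives $\|\Pi B\|_F^2\le\frac83|\operatorname{tr}A_s|$. Since $2\operatorname{tr}A_s=\|\Pi E\|_F^2-\|\Pi B\|_F^2$, we obtain
$$v\|\Pi B\|_F^2\le3D^{-4},\qquad v\|\Pi E\|_F^2\le D^{-4}.$$
Now
$$\tfrac d{dt}|\Pi x|^2=|E^\top\Pi x|^2-|B^\top\Pi x|^2-2(E^\top\Pi x)^\top E^\top x .$$
By (12), $|x|\le1$ and $\int_0^\infty|E^\top x|^2dt\le1$. The left side of (17) is therefore at most $4D^{-4}+2D^{-2}\le4D^{-2}$.

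**Step 4: the fast component contracts.** Suppose $\mathcal F\ne\{0\}$, and put $h=u/(2D)$. We show that
$$|e^{hM}\xi|\le\tfrac34|\xi|\qquad\forall\xi\in\mathcal F.\tag{18}$$

By (16), $A$ is dissipative for the inner product defined by $G^{-1}$. In a complex Schur basis, orthonormal for this product, $A|_{\mathcal F}$ is an upper triangular matrix $F$ with $F+F^*\preceq0$. Write $s_j=-\operatorname{Re}F_{jj}\ge4D/h$. The principal $2\times2$ minors give $|F_{jl}|\le2\sqrt{s_js_l}$ for $j<l$. With $\Delta=\operatorname{diag}(5^j)$,
$$\operatorname{Re}\,w^*\Delta F\Delta^{-1}w\le-\sum_js_j|w_j|^2+\sum_{j<l}5^{j-l}\big(s_j|w_j|^2+s_l|w_l|^2\big)\le-\frac12\sum_js_j|w_j|^2 .$$
Consequently,
$$|e^{hA}\xi|\le\sqrt{4/3}\;5^{D-1}e^{-2D}|\xi|\le\tfrac16|\xi| .$$

By variation of constants,
$$e^{hM}\xi=e^{hA}\xi-\int_0^he^{(h-s)A}E\,\big(E^\top e^{sM}\xi\big)\,ds .$$
The integral has norm at most $|\xi|/\sqrt3$, by $H\preceq I/3$ and (12). Since $\frac16+\frac1{\sqrt3}<\frac34$, (18) follows.

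**Step 5: times away from the scales of $A$.** Let $|x_0|=1$. If $x_0\in\mathcal F^\perp$, then (12) and (17) give
$$\int_u^v|E^\top x|^2\,dt\le1-|x(v)|^2\le4D^{-2}.$$

If $x_0\in\mathcal F$, then (17) gives $|\Pi x(t)|\le2/D$ for $t\le u$. Splitting $x(t)$ into its two orthogonal components and using (18), we get
$$|x(t+h)|\le\tfrac34|x(t)|+2/D .$$
After $2D$ steps, $|x(u)|\le(3/4)^{2D}+8/D\le9/D$. By (12), $\int_u^v|E^\top x|^2dt\le81D^{-2}$.

Summing over an orthonormal basis adapted to $\mathcal F\oplus\mathcal F^\perp$ gives $\int_u^v\|E^\top e^{tM}\|_F^2dt\le81/D$. By (14), the component $(u,v)$ contributes at most $18$ to $\int\|f\|_F$. Together with (15), $q\le D$ and $D\ge2$, this yields
$$\int_0^\infty\|f(t)\|_F\,dt\le\sqrt{11\,qD\ln D}+18(q+1)\le50\sqrt{qD\ln D}.\qquad∎$$

## Appendix B. Proof of Lemma 3.5

Let $\Pi_0=0$. The form $V(\Pi_jx)-V(\Pi_{j-1}x)$ is nonnegative and vanishes on the hyperplane $x_j=0$. Its derivative in $x_j$ therefore vanishes there too. So it equals $x_j^2g_j(x)$ for a nonnegative form $g_j$ of degree $m-2$. Summing gives
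$$V(x)=\sum_{j=1}^nx_j^2\,g_j(x).$$

Put $g=\sum_jg_j$ and $b=(1,-1,1,-1,\dots)^\top$, so that $\|b\|=1$. Let $|y|_1\le1$ and $|s|\le\frac12$. Every coordinate of $b+sy$ has modulus at least $\frac12$, and $\|b+sy\|\le\frac32$. Hence
$$0\le g(b+sy)\le4V(b+sy)\le4(3/2)^m .$$
As a polynomial in $s$, $g(b+sy)$ has degree at most $m-2$, and its coefficient of $s^{m-2}$ is $g(y)$. By equivalence of norms on such polynomials, $g$ is bounded on $\{|y|_1\le1\}$ by a constant depending only on $m$.

Regard $g(c_\varepsilon)$ as a form of degree $m-2$ in real variables $\varepsilon_1,\dots,\varepsilon_k$. Each of its coefficients is determined by its restriction to a coordinate subspace of dimension at most $m-2$. All coefficients are therefore bounded in modulus by a constant $C_m'$ that does not depend on $n$.

Now average over $\varepsilon\in\{-1,1\}^k$. Only monomials with all exponents even survive, and there are at most $k^{(m-2)/2}$ of them. Since $|z_\varepsilon|_\infty=1/(2k)$,
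$$\mathbb E\,V(z_\varepsilon)\le(2k)^{-2}\,\mathbb E\,g(z_\varepsilon)=(2k)^{-m}\,\mathbb E\,g(c_\varepsilon)\le C_m'\,k^{-1-m/2}.$$
The lemma follows from $k\ge n/3$. ∎
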